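# Node Fault Injection Training Attains the Shannon Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node faults are injected during training in the hope that the trained network will tolerate them, but convergence to a stationary point does not say how much tolerance is obtained. This paper answers the question for the encoder problem, in which $m$ unreliable finite-state hidden nodes must represent $N$ patterns. Let $C$ be the Shannon capacity of one faulty node, and suppose that $\gamma=C-(\log N)/m>0$. We prove that if the cross-entropy cannot be lowered by changing the state of one node for one pattern, then the error probability is $O(e^{-cm\gamma^2})$. Hence every local minimum is a capacity-achieving code, and $(\log N)/C+O(\sqrt{\log N})$ nodes suffice for any fixed error probability. The result holds for every finite node model and every fault rate $0<p<1$, and it is false for $p=0$. We also show that an on-line fault injection algorithm with small weight decay reaches such a code with probability one, from any initial code.**

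***Keywords*—capacity; convergence; error-correcting code; local minimum; node fault**

## I. Introduction

A neural network can be protected against faults by replicating its nodes [16] or by building an error-correcting code into it [24]. A simpler method is to inject faults during training and let the network find its own redundancy. Sequin & Clay [21] were among the first to do so, and the same operation is now familiar as dropout [23]. Judd & Munro [11] observed in encoder experiments that unreliable hidden nodes lead to error-correcting representations. McCourt, Fiete & Chuang [14] recently gave evidence that language models trained with faults use codes of bounded overhead, and conjectured that this persists at every scale.

Theory has mainly addressed convergence. Ho, Leung, Sum & Lau [10] derived an objective function for on-line node fault injection with weight decay and analyzed the convergence to its stationary points. Senen-Cerda & Sanders [20] treated more general dropout algorithms. These results do not tell whether training finds an efficient code, settles for replication, or stalls with several patterns confused.

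The same gap exists in coding theory. Capacity can be achieved by random selection [22] or by adding whole codewords greedily [6], and Barman & Fawzi [4] proved an approximation guarantee for greedy selection. A greedy step searches all possible codewords. Small local moves have been used as heuristics, in simulated annealing [5] and in channel autoencoders [15]. For autoencoders, Balevi & Andrews [3] related the global minimum to the optimal code and identified local minima as the obstacle. Letizia & Tonello [13] noted that cross-entropy training comes with no guarantee of approaching capacity.

We show that, for finite-state nodes subject to faults, local minima are no obstacle to reaching capacity. At every rate below capacity, each code whose cross-entropy cannot be lowered by changing a single one of its $Nm$ symbols has exponentially small error. Near capacity, the exponent has the same quadratic order as for random codes. To our knowledge, no coding theorem for single-symbol local optima was known. The faults are essential: without them, there are bad local minima at every positive rate below capacity.

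Section II defines the network and Section III describes the training algorithm. Section IV proves the main result on the objective function. Section V proves convergence and deduces tolerance to worst-case faults. Section VI concludes the paper.

## II. Background

### A. Network Model

There are $N\ge2$ patterns, presented as unit vectors, and $m$ hidden nodes. Each node has a finite set $\mathcal X$ of states. Pattern $k$ puts node $i$ in state $x_{ki}$, so the input weights amount to a table $\mathbf X\in\mathcal X^{N\times m}$. We call it the **code**.

The output of node $i$ is
$$Y_i=b_i\,z(x_{ki},\xi_i).\tag{1}$$
As in [10], $b_i\in\{0,1\}$ is zero with probability $p$, where $0<p<1$. The real function $z$ takes finitely many values, and the identically distributed variables $\xi_i$ describe any other unreliability. All $b_i$ and $\xi_i$ are independent of one another and of the pattern.

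Let $W_x$ be the distribution of the output in state $x$. Let $\mathcal Y$ be the set of outputs that have positive probability in some state, and let $W_{\min}$ be the least positive value of $W_x(y)$. Up to relabeling, (1) covers every finite channel that has an output reachable from all inputs. Three examples are:

- $\pm1$ nodes stuck at zero, which give the erasure channel;
- $0/1$ nodes stuck at zero, which give the Z-channel;
- misfiring binary nodes, which give the binary symmetric channel.

*Assumption 1:* $|\mathcal X|\ge2$, and no $W_x$ is a convex combination of the others.

This only excludes redundant states. We remove it for local minima after Theorem 2.

The output layer is a softmax whose weights are tied to the code. Its net inputs are $\sum_i\log W_{x_{li}}(Y_i)$, so its outputs are
$$\pi_l=\frac{\prod_iW_{x_{li}}(Y_i)}{\sum_{l'}\prod_iW_{x_{l'i}}(Y_i)},\qquad l=1,\dots,N.\tag{2}$$
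When the pattern $K$ is uniformly distributed, $\pi$ is its posterior distribution given $Y=(Y_1,\dots,Y_m)$. We measure the error by
$$\epsilon(\mathbf X)=E[1-\pi_K]=E[1-\|\pi\|_2^2].\tag{3}$$
Since $\|\pi\|_2^2\le\max_l\pi_l$, choosing the largest output is wrong with probability at most $\epsilon(\mathbf X)$.

### B. Shannon Limit

Logarithms are natural and $D$ denotes relative entropy. The rate is $R=(\log N)/m$. Let $C$ be the capacity of $W$, let $P^*$ be a capacity-achieving distribution on $\mathcal X$, and put $Q^*=\sum_xP^*(x)W_x$. Then
$$C=\sum_xP^*(x)D(W_x\|Q^*)>0.$$
Moreover $D(W_x\|Q^*)\le C$ for every $x$ [7, Theorem 4.5.1], so $Q^*$ is positive on $\mathcal Y$. Throughout, we assume that
$$\gamma=C-R>0.$$

Suppose that the channel dispersion is positive, as it is in the three examples. By the normal approximation for optimal codes [17], any network with a fixed error probability below $1/2$ then needs
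$$m\ge\frac{\log N}{C}+c'\sqrt{\log N}\tag{4}$$
for some $c'>0$ and all large $N$.

The letters $A$ and $c$ denote positive constants that depend only on $W$ and $p$. They may change from line to line. They never depend on $m$, $N$, $\gamma$ or $\mathbf X$.

## III. Injecting node fault during training

For $a=(k,i,x)$, let $\mathbf X^a$ be the code obtained by setting $x_{ki}=x$. We call $a$ a **change**. Since the states are discrete, the algorithm keeps a real weight $w_a$ for each change and uses differences in place of derivatives.

At step $t$, a pattern $k_t$ is drawn uniformly, together with fresh variables $b_i(t)$ and $\xi_i(t)$. For any code $\mathbf X$, let $\ell_t(\mathbf X)=-\log\pi_{k_t}$ be the loss computed from (1) and (2) with these draws. With probability one,
$$0\le\ell_t(\mathbf X)\le\log N+m\log(1/W_{\min}).\tag{5}$$
The update equation is
$$w_a(t+1)-w_a(t)=\mu(t)\left\{\ell_t(\mathbf X(t))-\ell_t(\mathbf X(t)^a)-\alpha w_a(t)\right\},\tag{6}$$
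where $\mu(t)$ is the step size and $\alpha>0$ is the decay constant. If some weight reaches or exceeds $1$, one such change is made and all weights are reset to zero. Otherwise the code is kept.

Equation (6) has the form of the update in [10]. Changing a discrete weight when a decaying average crosses a threshold is an idea used by Helwegen *et al* [9]. The algorithm is given neither $C$ nor $P^*$.

## IV. Objective function

The mean of $\ell_t(\mathbf X)$ is the conditional entropy
$$V(\mathbf X)=E[-\log\pi_K]=H(K\mid Y).$$
Put $\Delta_a(\mathbf X)=V(\mathbf X)-V(\mathbf X^a)$. A code is a **local minimum** if $\Delta_a(\mathbf X)\le0$ for all $a$. For a distribution $P$ on $\mathcal X$, define
$$G(\mathbf X,P)=\frac1m\sum_{k,i,x}P(x)\,\Delta_{(k,i,x)}(\mathbf X).\tag{7}$$

We shall bound $G$ from below in terms of $\epsilon$. When a pattern is confused with many others, redrawing one of its states from $P^*$ gains about $C$ units of information or more. What is given up is the information that the old state added to the other nodes, and this averages at most $R$. The main work is to make this comparison on the error event, which may be exponentially rare, and to control the cases in which only a few patterns compete.

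### A. Effect of One Change

For a probability vector $\pi$ and for $t\in[0,1]$, let
$$\phi(\pi)=\sum_k\pi_k(1-\pi_k),\qquad \Psi(\pi)=-\sum_k(1-\pi_k)\log(1-\pi_k),\qquad \omega(t)=t\log(e/t).$$
Then $E\phi(\pi)=\epsilon$, and $\omega$ is increasing and concave. Since $-(1-t)\log(1-t)\le t$, for every index $l$ we have
$$1-\max_k\pi_k\le\phi(\pi),\qquad \Psi(\pi)\le\omega(1-\pi_l)\le1.\tag{8}$$

Fix a node $i$ and condition on the outputs $Y_{\sim i}$ of the other nodes. Write $E_i$ for this conditional expectation, and put
$$\rho_k=\Pr(K=k\mid Y_{\sim i}),\quad M_k=W_{x_{ki}},\quad Q=\sum_k\rho_kM_k,\quad Q_k=\frac{Q-\rho_kM_k}{1-\rho_k}.$$
Then $Y_i$ has distribution $Q$, $\pi_k=\rho_kM_k(Y_i)/Q(Y_i)$, and $E_i\pi=\rho$. If $\rho$ is a point mass, all the gains and losses below are zero, so we may assume that every $\rho_k<1$. Terms of probability zero are omitted from sums. For a quantity $f$ that depends on $i$, write $\langle f\rangle=\frac1m\sum_iEf$.

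Define
$$\iota=\log\frac{\pi_K}{\rho_K},\qquad u=\phi(\rho)-E_i\phi(\pi),\qquad v=\Psi(\rho)-E_i\Psi(\pi).$$
Using $1-\pi_k=(1-\rho_k)Q_k(Y_i)/Q(Y_i)$, we obtain
$$E_i\iota=\sum_k\rho_kD(M_k\|Q),\qquad v=\sum_k(1-\rho_k)D(Q_k\|Q),\tag{9}$$
$$u=E_i\|\pi-\rho\|_2^2=\sum_k\rho_k^2\sum_y\frac{(M_k(y)-Q(y))^2}{Q(y)}.\tag{10}$$

We also need
$$B(\pi,\rho)=\sum_k\Big[(1-\pi_k)\log\frac{1-\pi_k}{1-\rho_k}+\pi_k-\rho_k\Big],\qquad d^2=\sum_k\big(\sqrt{1-\pi_k}-\sqrt{1-\rho_k}\big)^2.$$
Each term of $B$ is at least the corresponding term of $d^2$, because $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. Also $d^2\le\|\pi-\rho\|_1$. Hence
$$\tfrac14\|\pi-\rho\|_2^2\le d^2\le\min\{2,B(\pi,\rho)\},\qquad E_iB(\pi,\rho)=v,\qquad u\le4v.\tag{11}$$

If $x_{ki}$ is replaced by $x$, the information that $Y_i$ carries about the event $K=k$ is
$$J_k(x)=\rho_kD(W_x\|Q')+(1-\rho_k)D(Q_k\|Q'),\qquad Q'=\rho_kW_x+(1-\rho_k)Q_k.$$
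Put $g(P)=\sum_{k,x}P(x)J_k(x)$.

*Lemma 1:* $\Delta_{(k,i,x)}(\mathbf X)=E[J_k(x)-J_k(x_{ki})]$, and
$$G(\mathbf X,P)=\langle g(P)-E_i\iota-v\rangle.\tag{12}$$

(Proof) We have $V=H(K\mid Y_{\sim i})-I(K;Y_i\mid Y_{\sim i})$, and the law of $(K,Y_{\sim i})$ does not involve $x_{ki}$. Given $Y_{\sim i}$, the chain rule gives
$$I(K;Y_i)=J_k(x_{ki})+(1-\rho_k)\,I(K;Y_i\mid K\ne k).$$
The last term does not involve $x_{ki}$ either. This proves the first claim. By (9), $\sum_kJ_k(x_{ki})=E_i\iota+v$, which gives (12). **Q.E.D.**

### B. Information Gained

For a constant $r\ge1$, to be fixed in the next lemma, let
$$\kappa(t)=\frac{1-t}{1+rt},\qquad \Phi(\pi)=\sum_k\pi_k\kappa(\pi_k)=1-\sum_k\frac{(r+1)\pi_k^2}{1+r\pi_k}.$$
The function $\Phi$ is concave, and
$$\phi/(r+1)\le\Phi\le\phi,\qquad \kappa(0)=1,\qquad -(r+1)\le\kappa'\le0.\tag{13}$$

*Lemma 2:* There are constants $r,c_0,\sigma_0>0$, depending only on $W$, such that
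$$g(P^*)\ge C\,\Phi(\rho)+c_0\,\phi(\rho)\,\mathbf 1\{\min_yQ(y)\le\sigma_0\}.$$

(Proof) Fix $k$ with $t=\rho_k>0$, and let $\bar J=\sum_xP^*(x)J_k(x)$. By Pinsker's inequality,
$$\bar J\ge\tfrac12t(1-t)\sum_xP^*(x)\|W_x-Q_k\|_1^2\ge2c_0\,t(1-t)\tag{14}$$
for some $c_0\in(0,1]$. Here we used that $P^*$ gives positive mass to two states with different distributions.

Since $Q'(y)\le Q(y)+t$, the first term of $J_k(x)$ also gives
$$\bar J\ge t(C+\Lambda),\qquad \Lambda=\sum_yQ^*(y)\log\frac{Q^*(y)}{Q(y)+t}.\tag{15}$$
The inequality $\log s\ge1-1/s$ shows that $\Lambda\ge-|\mathcal Y|t$. If $t\le\sigma_0$ and $\min Q\le\sigma_0$, then
$$\Lambda\ge(\min Q^*)\log\frac1{2\sigma_0}-\log(2|\mathcal Y|).$$
Choose $\sigma_0\le\min\{1/2,\,C/(2|\mathcal Y|)\}$ so that this is at least $1$. Then choose
$$r\ge\max\{1,\ 2|\mathcal Y|/C,\ C/(c_0\sigma_0)\}.$$

Case 1: $t>\sigma_0$. Then $Ct\kappa(t)\le c_0t(1-t)$, and (14) gives $\bar J\ge Ct\kappa(t)+c_0t(1-t)$.

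Case 2: $t\le\sigma_0$. With $s=|\mathcal Y|t/C\le1/2$, we have $1-s\ge1/(1+2s)\ge\kappa(t)$. So (15) gives $\bar J\ge Ct\kappa(t)$. If also $\min Q\le\sigma_0$, it gives $\bar J\ge t(C+1)\ge Ct\kappa(t)+c_0t(1-t)$.

Summing over $k$ proves the lemma. **Q.E.D.**

### C. Information Given Up

For $f\ge0$, let $\mathrm{Ent}_if=E_i[f\log(f/E_if)]$. Define
$$T=E_i[\kappa(\pi_K)\,\iota]-\mathrm{Ent}_i\Phi(\pi).$$
The next lemma applies Han's inequality [8] to a distribution weighted towards the errors. Its unweighted form is familiar from the analysis of extrinsic information [1], [12].

*Lemma 3:* $\langle T\rangle\le R\,E\Phi(\pi)$.

(Proof) Let $\mathbb P$ be the law of $Y$, and regard $\Phi=\Phi(\pi)$ as a function of $Y$. Every pattern can produce $Y=0$, so $E\Phi>0$. Under the law $\tilde{\mathbb P}=\mathbb P\,\Phi/E\Phi$,
$$\sum_i\tilde H(Y_i\mid Y_{\sim i})\le\tilde H(Y)\le\tilde E[-\log\mathbb P(Y)].$$
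The conditional law of $Y_i$ under $\tilde{\mathbb P}$ is $Q\,\Phi/E_i\Phi$. Multiplying by $E\Phi$, we get
$$\sum_i\Big(E[-\Phi\log Q(Y_i)]-E\,\mathrm{Ent}_i\Phi\Big)\le E[-\Phi\log\mathbb P(Y)].$$
Since $\Phi=E[\kappa(\pi_K)\mid Y]$, the factor $\Phi$ in front of $\log Q$ and $\log\mathbb P$ may be replaced by $\kappa(\pi_K)$. Adding $E[\kappa(\pi_K)\sum_i\log W_{x_{Ki}}(Y_i)]$ to both sides yields
$$m\langle T\rangle\le E[\kappa(\pi_K)\log(N\pi_K)]\le E\Phi\,\log N.$$
**Q.E.D.**

*Lemma 4:* With the constants of Lemma 2,
$$E_i\iota\le T+Av+c_0\,\phi(\rho)\,\mathbf 1\{\min_yQ(y)\le\sigma_0\}.$$

(Proof) Write $d_y$ for the value of $d$ when $Y_i=y$, and let $\mathcal E=\sum_y\omega(Q(y))\,d_y^2$. We have
$$E_i\iota-T=E_i[(1-\kappa(\rho_K))\iota]+E_i[(\kappa(\rho_K)-\kappa(\pi_K))\iota]+\mathrm{Ent}_i\Phi(\pi).\tag{16}$$
We first show that each of the three terms is at most $A\mathcal E$.

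*First term.* By (13), it is at most $(r+1)\sum_k\rho_k^2D(M_k\|Q)$. Relative entropy is at most the $\chi^2$ divergence. So (10) and (11) bound the term by $(r+1)u\le4(r+1)\mathcal E$.

*Second term.* By (13), it is at most $(r+1)E_i\sum_k\pi_k(\pi_k-\rho_k)\log(\pi_k/\rho_k)$. For $s,t>0$,
$$s(s-t)\log(s/t)\le(s-t)^2\big(1+\log^+(s/t)\big).$$
This follows from $s\log(t/s)\le t-s$ when $s<t$, and from $t\log(s/t)\le s-t$ when $s>t$. Since $\pi_k/\rho_k\le1/Q(Y_i)$, the term is at most $4(r+1)\mathcal E$.

*Third term.* Let $\nu=(\pi+\rho)/2$. The derivative of $t^2/(1+rt)$ lies in $[0,2t]$, and $\sqrt{1-\pi_k}+\sqrt{1-\rho_k}\le2\sqrt{1-\nu_k}$. By the Cauchy–Schwarz inequality,
$$|\Phi(\pi)-\Phi(\rho)|\le2(r+1)\sum_k\nu_k|\pi_k-\rho_k|\le4(r+1)\,d\sqrt{\phi(\nu)}.$$
Now $\phi(\nu)=\frac12\phi(\pi)+\frac12\phi(\rho)+\frac14\|\pi-\rho\|_2^2$. With $s=\sqrt{\Phi(\pi)}$ and $t=\sqrt{\Phi(\rho)}$, it follows that $|s^2-t^2|\le Ad(s+t+d)$. Considering $s+t\le d$ and $s+t>d$ separately gives $|s-t|\le Ad$.

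Rothaus's lemma [2, Lemma 5.1.4] states that, for every constant $t$,
$$\mathrm{Ent}((f+t)^2)\le\mathrm{Ent}(f^2)+2Ef^2.$$
Apply it to $f=s-t$. Since $f(y)^2\le E_if^2/Q(y)$, we get
$$\mathrm{Ent}_i\Phi(\pi)\le\sum_yQ(y)f(y)^2\Big(2+\log\frac1{Q(y)}\Big)\le A\mathcal E.$$

Thus (16) is at most $A_1\mathcal E$ for a constant $A_1$. To bound $\mathcal E$, fix $0<\sigma\le\sigma_0$ with
$$\sigma<W_{\min}/2,\qquad 4A_1|\mathcal Y|\,\omega(\sigma)\le c_0.$$
By (11), the outputs with $Q(y)>\sigma$ together contribute at most $v\log(e/\sigma)$ to $\mathcal E$. An output with $0<Q(y)\le\sigma$ contributes at most $2\omega(Q(y))$, which we bound as follows.

Case 1: $\max_k\rho_k\le1/2$. Then $\phi(\rho)\ge1/2$, so $2\omega(Q(y))\le4\omega(\sigma)\phi(\rho)$.

Case 2: $\rho_l=1-\theta$ for some $l$, with $\theta<1/2$. Then $M_l(y)=0$, since otherwise $Q(y)\ge W_{\min}/2$. So $\pi_l=0$ when $Y_i=y$. Keeping only this term of $E_iB(\pi,\rho)$, we find
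$$v\ge Q(y)\big(\log(1/\theta)-1+\theta\big)\ge\tfrac14Q(y)\log(1/\theta).$$
The tangent to $\omega$ at $\sigma\theta$, together with $\theta\le\phi(\rho)$, gives
$$\omega(Q(y))\le Q(y)\log\frac1{\sigma\theta}+\sigma\theta\le Av+\sigma\phi(\rho).$$

In both cases $\mathcal E\le Av+4|\mathcal Y|\,\omega(\sigma)\phi(\rho)\mathbf 1\{\min Q\le\sigma\}$, and the lemma follows. **Q.E.D.**

We now insert Lemmas 2–4 in (12). The two indicator terms cancel. By concavity, $\langle\Phi(\rho)\rangle\ge E\Phi(\pi)\ge\epsilon/(r+1)$. Therefore
$$G(\mathbf X,P^*)\ge\frac{\gamma\,\epsilon}{r+1}-A\langle v\rangle.\tag{17}$$
By (11), we also have $\langle\phi(\rho)\rangle\le\epsilon+4\langle v\rangle$. So Lemmas 3 and 4 give, for every $P$,
$$G(\mathbf X,P)\ge\langle g(P)\rangle-A\epsilon-A\langle v\rangle.\tag{18}$$

### D. Role of the Node Faults

It remains to control $\langle v\rangle$, which measures the influence of a typical node on the posterior. This is where $p>0$ is needed. For $s>0$, put
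$$\delta_s=\sqrt{5/m}\;e^{-ms^2}.$$

*Lemma 5:* Given $K$, let $Z_1,\dots,Z_m$ be independent with mean zero, each taking values in an interval of length one. If $f\ge0$ and $Ef^2\le10$, then $\langle fZ_i\rangle\le sEf+\delta_s$.

(Proof) Let $Z=\sum_iZ_i$. By Hoeffding's inequality,
$$E(Z-ms)_+^2\le\int_0^\infty2t\,e^{-2(ms+t)^2/m}\,dt\le\frac m2e^{-2ms^2}.$$
Now use $fZ\le msf+f\,(Z-ms)_+$ and the Cauchy–Schwarz inequality. **Q.E.D.**

The next lemma is a version of the Margulis–Russo argument [19] for proper scoring rules.

*Lemma 6:* $p\langle u\rangle\le s\epsilon+\delta_s$ and $p\langle v\rangle\le sE\Psi(\pi)+\delta_s$.

(Proof) Let $S(k,\nu)=-\sum_{l\ne k}\log(1-\nu_l)$. For probability vectors $\rho$ and $\nu$,
$$\sum_k\rho_kS(k,\nu)=\Psi(\rho)+B(\rho,\nu)\ge\Psi(\rho),\tag{19}$$
with equality if $\nu=\rho$. So $f=S(K,\pi)$ has mean $E\Psi(\pi)$.

Let $\pi_l=1-\theta$ be a largest entry of $\pi$. The other entries are at most $1/2$, so $f\le2+\mathbf 1\{K\ne l\}\log(1/\theta)$. Hence $E[f^2\mid Y]\le8+2\theta\log^2\theta\le10$.

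Given $b_i=0$, the pair $(K,Y_{\sim i})$ keeps its law, and $\pi$ is a function of $Y_{\sim i}$. By (19), $E[f\mid b_i=0]\ge E\Psi(\rho)$. With $Z_i=1-b_i-p$, this gives
$$E[fZ_i]=p\big(E[f\mid b_i=0]-Ef\big)\ge p\,Ev.$$
Lemma 5 now proves the second claim.

For the first claim, repeat the argument with $S(k,\nu)=\|\mathbf e_k-\nu\|_2^2\le2$, where $\mathbf e_k$ is the $k$th unit vector. In place of (19), this score satisfies $\sum_k\rho_kS(k,\nu)=\phi(\rho)+\|\rho-\nu\|_2^2$. **Q.E.D.**

### E. Local Minima

*Theorem 1:* There is a distribution $P_\gamma$ on $\mathcal X$, depending only on the node model and on $\gamma$, such that every code satisfies
$$G(\mathbf X,P_\gamma)\ge c\,\gamma\,\epsilon(\mathbf X)-\frac A{\sqrt m}\,e^{-cm\gamma^2}.\tag{20}$$

(Proof) We distinguish whether or not $W$ has a zero entry.

Case 1: $W_x(y)>0$ for all $x$ and $y$. By Assumption 1 and the separating hyperplane theorem, there are functions $h_x:\mathcal Y\to[-\frac12,\frac12]$ with
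$$\sum_yW_x(y)h_x(y)=0,\qquad \sum_yW_{x'}(y)h_x(y)\ge c\quad(x'\ne x).$$
Let $\theta_k$ be the total $\rho$-probability of the patterns $l$ with $x_{li}\ne x_{ki}$. Put $\beta=\sum_k\rho_k^2\theta_k$ and $Z_i=h_{x_{Ki}}(Y_i)$. The identity $M_k^2/Q=2M_k-Q+(M_k-Q)^2/Q$ gives
$$E_i[(1-\pi_K)Z_i]=\sum_k\rho_k^2\sum_y\Big[Q(y)-\frac{(M_k(y)-Q(y))^2}{Q(y)}\Big]h_{x_{ki}}(y)\ge c\beta-\frac u2.$$
By Lemma 5 with $f=1-\pi_K$, and by Lemma 6, we get $\langle\beta\rangle\le A(s\epsilon+\delta_s)$.

Next, $Q_k-Q=-\frac{\rho_k}{1-\rho_k}(M_k-Q)$. Also $|M_k(y)-Q(y)|\le\theta_k\le1-\rho_k$ and $Q(y)\ge W_{\min}$. Bounding the relative entropies in (9) by $\chi^2$ divergences, we obtain
$$v\le\sum_k\frac{\rho_k^2}{1-\rho_k}\sum_y\frac{(M_k(y)-Q(y))^2}{Q(y)}\le A\beta.$$
Thus $\langle v\rangle\le A(s\epsilon+\delta_s)$. Insert this in (17) and let $s$ be a sufficiently small constant multiple of $\gamma$. This gives (20) with $P_\gamma=P^*$.

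Case 2: $W_{x_0}(y_0)=0$ for some $x_0$ and $y_0$. Choose $x_+$ with $W_{x_+}(y_0)>0$, and let $U$ be the uniform distribution on $\mathcal X$. Let $\zeta_i$ be the indicator of the event that $Y_i=y_0$ or $W_{x_{Ki}}(y_0)=0$. We claim that
$$g(U)\ge c\,E_i[\Psi(\pi)\zeta_i]-A\phi(\rho).\tag{21}$$

Let $\rho_l=1-\theta$ be a largest entry of $\rho$, so that $\theta\le\phi(\rho)$. We use that all $J_k(x)\ge0$, and that any distributions $F,F'$ on $\mathcal Y$ satisfy
$$D(F\|F')\ge F(y_0)\log\frac1{F'(y_0)}-\log|\mathcal Y|.$$

Suppose first that $M_l(y_0)=0$. For $k\ne l$, the mixture $Q'$ in $J_k(x_+)$ has $Q'(y_0)\le\theta$. Therefore
$$\sum_{k\ne l}J_k(x_+)\ge W_{\min}\,\omega(\theta)-A\theta.$$
Since $E_i\Psi(\pi)\le\Psi(\rho)\le\omega(\theta)$, (21) holds.

Suppose next that $M_l(y_0)>0$, and put $t=\theta Q_l(y_0)$. The mixture in $J_l(x_0)$ has $Q'(y_0)=t$, so
$$J_l(x_0)\ge\theta D(Q_l\|Q')\ge\omega(t)-A\theta.$$
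Here $\zeta_i=1$ requires $K\ne l$ or $Y_i=y_0$. In the latter event, $1-\pi_l=t/Q(y_0)$. By (8),
$$E_i[\Psi(\pi)\zeta_i]\le\theta+Q(y_0)\,\omega\big(t/Q(y_0)\big)\le\theta+\omega(t).$$
So (21) holds again.

Given $K$, the $\zeta_i$ are independent and have means at least $W_{\min}$. Apply Lemma 5 with $f=\Psi(\pi)$, $Z_i=E[\zeta_i\mid K]-\zeta_i$ and $s\le W_{\min}/2$. It gives
$$\langle\Psi(\pi)\zeta_i\rangle\ge\tfrac12W_{\min}E\Psi(\pi)-\delta_s.$$
By (18), (21) and $\langle\phi(\rho)\rangle\le\epsilon+4\langle v\rangle$, there are constants $c_2,A_2$ with
$$G(\mathbf X,U)\ge c_2E\Psi(\pi)-A_2\epsilon-A\langle v\rangle-A\delta_s.\tag{22}$$

Now take
$$P_\gamma=(1-\lambda\gamma)P^*+\lambda\gamma U,\qquad \lambda=\min\Big\{\frac1{2C},\frac1{4(r+1)A_2}\Big\}.$$
Since $G$ is linear in $P$, (17), (22) and Lemma 6 yield
$$G(\mathbf X,P_\gamma)\ge\frac{\gamma\,\epsilon}{4(r+1)}+(\lambda c_2\gamma-As)\,E\Psi(\pi)-A\delta_s.$$
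Let $s$ be a sufficiently small constant multiple of $\gamma$. The middle term is then nonnegative, and (20) follows. **Q.E.D.**

*Theorem 2:* Let $\alpha\ge0$. If $\Delta_a(\mathbf X)\le\alpha$ for every change $a$, then
$$\epsilon(\mathbf X)\le\frac A\gamma\left(\frac{e^{-cm\gamma^2}}{\sqrt m}+N\alpha\right).\tag{23}$$
In particular, for $0<\epsilon_0\le1/2$, every local minimum has error at most $\epsilon_0$ as soon as
$$m\ge\frac{\log N}C+A\left(\sqrt{\log N\,\log(1/\epsilon_0)}+\log(1/\epsilon_0)\right).\tag{24}$$

(Proof) By (7), $G(\mathbf X,P_\gamma)\le N\alpha$, so (23) follows from (20). For $\alpha=0$, the bound (23) is at most $\epsilon_0$ once $m\gamma^2\ge A_3\log(1/\epsilon_0)$, for a suitable constant $A_3$. Since $m\gamma=mC-\log N$, this holds if
$$\sqrt m\ge\sqrt{(\log N)/C}+\sqrt{A_3\log(1/\epsilon_0)}\,/\,C.$$
Squaring gives (24). **Q.E.D.**

Comparing (24) with (4), we see that the worst local minimum matches the best possible network in the leading term and in the order of the second term. For $\pm1$ nodes stuck at zero, the leading term is $(\log_2N)/(1-p)$. Replicating each node of a minimal fault-free encoder would need order $\log N\log\log N$ nodes.

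Assumption 1 can be weakened to $C>0$ for local minima, since the rest of it was used only in Case 1 of Theorem 1. In that case, identify states that have equal distributions. The function $J_k(x)$ is strictly convex in $W_x$. By Lemma 1, a state that is a mixture of others can then be profitably replaced by one of them, so it does not occur in a local minimum. Deleting such states does not alter $C$.

Theorem 1 also bounds the duration of a descent. Suppose that uniformly random changes are tried, and are kept when they lower $V$. Let $\epsilon_0$ be large enough that the right side of (20) is at least $c\gamma\epsilon_0/2$ whenever $\epsilon>\epsilon_0$. Until the error reaches $\epsilon_0$, each trial lowers $V$ on average by at least $c\gamma\epsilon_0/(2N|\mathcal X|)$. Since $0\le V\le mC$, the expected number of trials is at most $A/(\gamma\epsilon_0)$ per entry of the code, whatever the size of the network.

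Because $P_\gamma$ does not depend on $\mathbf X$, (20) may be averaged over any sequence of codes, as in Roughgarden's smoothness argument [18]. If the time average of every $\Delta_a$ is at most $\alpha$, then the time average of $\epsilon$ satisfies (23). This covers every learning rule in which each entry has small regret.

Finally, we show that the faults cannot be omitted.

*Theorem 3:* Consider perfect binary nodes, so that $p=0$, $Y_i=x_{Ki}\in\{0,1\}$ and $C=\log2$. For each $0<\tau<1/2$, there is a sequence of local minima with $m\to\infty$,
$$R\to-\tau\log\tau-(1-\tau)\log(1-\tau)<C,\qquad \epsilon\to\frac\tau{1-\tau}.$$

(Proof) Let $q=\lfloor\tau m\rfloor$. Assign each word $y\in\{0,1\}^m$ to exactly $n(y)=(q+1-|y|)_+$ patterns, where $|y|$ is its number of ones. Then $NV=\sum_yn(y)\log n(y)$. A change moves one pattern from a word $y$ to a neighbor $y'$, and $n(y')\ge n(y)-1$. By the convexity of $t\log t$, this cannot lower $V$.

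Put $s=\tau/(1-\tau)$. The ratio $\binom m{q-j}/\binom mq$ is at most $s^j$ and tends to $s^j$. Hence $N\sim\binom mq(1-s)^{-2}$, which gives the rate. The number of distinct codewords is asymptotic to $\binom mq(1-s)^{-1}$. This number equals $N(1-\epsilon)$, so $\epsilon\to s$. **Q.E.D.**

## V. Convergence of Algorithm

We first bound the accumulated sampling noise, and then show that the code stops changing.

*Assumption 2:* The step sizes are deterministic and satisfy $0<\mu(t)\le1/\alpha$, $\sum_t\mu(t)=\infty$ and $\sum_t\mu(t)^2<\infty$.

### A. Boundedness of the Noise

Define
$$n_a(t)=\ell_t(\mathbf X(t))-\ell_t(\mathbf X(t)^a)-\Delta_a(\mathbf X(t)),$$
$$\eta(t_0)=\max_a\sup_{t_0\le t_1<t_2}\Big|\sum_{t_1\le j<t_2}\mu(j)n_a(j)\Big|,\qquad \Pi(t_0,t)=\prod_{t_0\le j<t}(1-\alpha\mu(j)).$$

*Lemma 7:* With probability one, $\eta(t_0)\to0$. Suppose that steps $t_0,\dots,t-1$ use the same code $\mathbf X$, with no reset between them. Then, before any reset at time $t$,
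$$\left|w_a(t)-\Pi(t_0,t)\,w_a(t_0)-\big(1-\Pi(t_0,t)\big)\frac{\Delta_a(\mathbf X)}\alpha\right|\le\eta(t_0).\tag{25}$$

(Proof) By (5), the $n_a(t)$ are bounded martingale differences. So $\sum_t\mu(t)n_a(t)$ converges with probability one, which proves the first claim.

Solving (6), we find that the expression inside the absolute value in (25) equals
$$\sum_{t_0\le j<t}\Pi(j+1,t)\,\mu(j)\,n_a(j).$$
The coefficients $\Pi(j+1,t)$ are nonnegative and increase to $1$. By summation by parts, this sum is a convex combination of the sums $\sum_{t_1\le j<t}\mu(j)n_a(j)$ with $t_1\ge t_0$. **Q.E.D.**

### B. Convergence proof

*Theorem 4:* Under Assumptions 1 and 2, let $\mathbf X(0)$ and the initial weights be arbitrary. With probability one, algorithm (6) makes finitely many changes, and its final code $\mathbf X_\infty$ satisfies
$$\epsilon(\mathbf X_\infty)\le\frac A\gamma\left(\frac{e^{-cm\gamma^2}}{\sqrt m}+N\alpha\right).$$

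(Proof) We work on the event that $\eta(t_0)\to0$. Suppose that there are infinitely many changes. At every sufficiently late reset time $t_0$, we have $w_a(t_0)=0$ and $\eta(t_0)\le1/2$. By (25), the next change $a$ satisfies $\Delta_a\ge\alpha/2$. Then $V(\mathbf X(t))\to-\infty$, which is impossible.

So the code is eventually equal to some $\mathbf X_\infty$. By Assumption 2, $\Pi(t_0,t)\to0$ as $t\to\infty$. Letting $t\to\infty$ and then $t_0\to\infty$ in (25), we get $w_a(t)\to\Delta_a(\mathbf X_\infty)/\alpha$. All weights stay below $1$ after the last change. Hence $\Delta_a(\mathbf X_\infty)\le\alpha$ for every $a$, and Theorem 2 applies. **Q.E.D.**

Although only random faults are injected, the trained network also tolerates faults chosen to defeat it.

*Corollary 1:* Suppose that an adversary sees $K$ and $Y$, and then sets up to $f$ hidden outputs to zero, where $1\le f\le m$. The probability that it can cause a wrong decision is at most
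$$\epsilon(\mathbf X_\infty)\left(\frac{em}{pf}\right)^f.\tag{26}$$
Hence, if $\gamma$ is bounded below and $\alpha\le e^{-cm\gamma^2}/N$, a fixed positive fraction of the nodes can be attacked while the error remains exponentially small in $m$.

(Proof) Setting the outputs in a fixed set $S$ to zero produces the law of $(K,Y)$ conditioned on $b_i=0$ for all $i\in S$. The error probability under this law is at most $\epsilon\,p^{-|S|}$. Summing over $|S|\le f$ gives (26). For $f=\lfloor\tau m\rfloor$, the second factor in (26) is at most $\exp\{m\tau\log(e/(p\tau))\}$, and $\tau\log(e/(p\tau))\to0$ as $\tau\to0$. **Q.E.D.**

## VI. Conclusion

For the encoder problem with faulty finite-state nodes, every local minimum of the cross-entropy attains the Shannon limit (Theorem 2). This property is lost when the faults are removed (Theorem 3). On-line fault injection with small weight decay reaches such a network from any initial code (Theorem 4), and the network also tolerates a linear number of worst-case faults (Corollary 1). In this model, the observation of Judd & Munro thus holds with asymptotically optimal redundancy.

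The results concern the error averaged over the patterns, and the constant in the exponent is not claimed to be optimal. They use freely assignable hidden states and an output layer tied to the code. They do not cover sigmoid networks trained on general inputs with squared error, as in [10], and they do not settle the conjecture of [14] on deep models.

## References

[1] Ashikhmin A., G. Kramer and S. ten Brink, Extrinsic information transfer functions: Model and erasure channel properties, *IEEE Transactions on Information Theory*, Vol.50, 2657-2673, 2004.

[2] Bakry D., I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] Balevi E. and J.G. Andrews, Autoencoder-based error correction coding for one-bit quantization, arXiv:1909.12120, 2019.

[4] Barman S. and O. Fawzi, Algorithmic aspects of optimal channel coding, arXiv:1508.04095, 2015.

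[5] El Gamal A., L. Hemachandra, I. Shperling and V. Wei, Using simulated annealing to design good codes, *IEEE Transactions on Information Theory*, Vol.33, 116-123, 1987.

[6] Feinstein A., A new basic theorem of information theory, *IRE Transactions on Information Theory*, Vol.4, 2-22, 1954.

[7] Gallager R.G., *Information Theory and Reliable Communication*, Wiley, 1968.

[8] Han T.S., Nonnegative entropy measures of multivariate symmetric correlations, *Information and Control*, Vol.36, 133-156, 1978.

[9] Helwegen K. *et al*, Latent weights do not exist: Rethinking binarized neural network optimization, *Advances in Neural Information Processing Systems*, Vol.32, 2019.

[10] Ho K., C.S. Leung, J. Sum and S.C. Lau, Convergence analysis of node fault injection during training.

[11] Judd S. and P.W. Munro, Nets with unreliable hidden nodes learn error-correcting codes, *Advances in Neural Information Processing Systems*, Vol.5, 89-96, 1993.

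[12] Kudekar S. *et al*, Reed–Muller codes achieve capacity on erasure channels, *IEEE Transactions on Information Theory*, Vol.63, 4298-4316, 2017.

[13] Letizia N.A. and A.M. Tonello, Capacity-approaching autoencoders for communications, arXiv:2009.05273, 2020.

[14] McCourt T., I.R. Fiete and I.L. Chuang, Fault-tolerant foundation models, arXiv:2610.10311, 2026.

[15] O'Shea T. and J. Hoydis, An introduction to deep learning for the physical layer, *IEEE Transactions on Cognitive Communications and Networking*, Vol.3, 563-575, 2017.

[16] Phatak D.S. and I. Koren, Complete and partial fault tolerance of feedforward neural nets, *IEEE Transactions on Neural Networks*, Vol.6, 446-456, 1995.

[17] Polyanskiy Y., H.V. Poor and S. Verdú, Channel coding rate in the finite blocklength regime, *IEEE Transactions on Information Theory*, Vol.56, 2307-2359, 2010.

[18] Roughgarden T., Intrinsic robustness of the price of anarchy, *Journal of the ACM*, Vol.62(5), 2015.

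[19] Russo L., On the critical percolation probabilities, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol.56, 229-237, 1981.

[20] Senen-Cerda A. and J. Sanders, Almost sure convergence of dropout algorithms for neural networks, arXiv:2002.02247, 2020.

[21] Sequin C.H. and R.D. Clay, Fault tolerance in feedforward artificial neural networks, *Neural Networks*, Vol.4, 111-141, 1991.

[22] Shannon C.E., A mathematical theory of communication, *Bell System Technical Journal*, Vol.27, 379-423 and 623-656, 1948.

[23] Srivastava N. *et al*, Dropout: A simple way to prevent neural networks from overfitting, *Journal of Machine Learning Research*, Vol.15, 1929-1958, 2014.

[24] Zlokapa A. *et al*, Fault-tolerant neural networks from biological error correction codes, *Physical Review E*, Vol.110, 054303, 2024.
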